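# A SHORT PROOF OF THE IDENTIFIABILITY OF HIDDEN MARKOV MODELS FOR COGNITIVE DIAGNOSIS

Claude

*Autonomous unpublished manuscript*

Liu, Culpepper, and Chen (2023) established strict and generic identifiability for hidden Markov models (HMMs) and for the restricted HMMs used in cognitive diagnosis. Their argument rests on simultaneous diagonalization when there are at least three time points and on Kruskal's theorem when there are two. We give one elementary proof for both cases: solve a linear system, sum out one variable, and compare coefficients. The proof uses no eigenvalues, no tensor uniqueness theorem, and no classification of rank-one matrices. It yields all six of their identifiability theorems and does not require stationarity. As a by-product, we obtain necessary and sufficient conditions on the $Q$ matrix for generic identifiability of the DINA HMM.

Key words: cognitive diagnosis model, DINA model, hidden Markov model, identifiability, Kruskal's theorem.

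---

In longitudinal cognitive diagnosis, a student's skills form a hidden Markov chain that is observed only through item responses. Conclusions about learning are meaningful only if the response distribution determines the model parameters. Liu, Culpepper, and Chen (2023) proved that it does under rank conditions on the transition and emission matrices. Their Theorem 1 is the central result, from which their five other identifiability theorems are derived.

The known proofs pass through the uniqueness of a decomposition of a three-way array. Allman, Matias, and Rhodes (2009) and Gassiat, Cleynen, and Robin (2016) conditioned on a middle hidden state and relied on the theorem of Kruskal (1977). Liu et al. (2023) applied Kruskal's theorem for two time points. For three or more they cited Bonhomme, Jochmans, and Robin (2016), who combined a singular value decomposition with the uniqueness of simultaneous diagonalization.

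Only a special case of Kruskal's theorem is needed, usually called Jennrich's theorem (Harshman, 1970; Leurgans, Ross, & Abel, 1993), and two short routes to it are known. The first compares eigenspaces (e.g., Rhodes, 2010, Lemma 1 and Corollary 2). The second finds all rank-one matrices in the span of the slices of the array (Koiran & Oliveira, 2025, Appendix B). Kanamori, Hirose, and Yamamoto (2026) proved a related classification for product distributions by Sylvester's rank inequality. These arguments are the closest to ours.

This paper shows that neither the eigenspaces nor the classification is needed. We write each true hidden state as a signed mixture of the states of a competing model. Comparing this equation with its own marginal shows that the mixture involves only competing states whose response distribution matches the true one. Counting the states then finishes the proof.

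Section 1 describes the models, Section 2 states the theorems, and Section 3 compares the proof with earlier ones. Appendix A contains the whole proof of the main theorem, and Appendices B–D derive its consequences.

## 1. Models and Applications

### 1.1. Model Setup

Let $\alpha_1,\ldots,\alpha_T$ be a Markov chain on the $r=2^K$ attribute profiles $c\in\{0,1\}^K$, with initial distribution $\pi$ and transition matrix $\omega$. The rows of $\omega$ sum to one. At time $t$ we observe the responses $Y_t\in\{0,1\}^J$ to $J>K$ items. Column $c$ of the $2^J\times r$ emission matrix $B$ is the distribution of $Y_t$ given $\alpha_t=c$, and

$$
P(Y_1=y_1,\ldots,Y_T=y_T)=\sum_{c_1,\ldots,c_T}\pi_{c_1}B_{y_1c_1}\prod_{t=2}^T\omega_{c_{t-1}c_t}B_{y_tc_t}. \tag{1}
$$

The stationary model is the special case $\pi^\top\omega=\pi^\top$.

For $T=2$ we follow Liu et al. (2023, Sect. 2.3) in taking the item blocks $\mathbb J_1=\{1,\ldots,K\}$ and $\mathbb J_2=\{K+1,\ldots,J\}$ to be independent given the current profile. Thus, for every parameter value of that model, column $c$ of $B$ is the Kronecker product of the $c$-th columns of the block emission matrices $B^{\mathbb J_1}$ and $B^{\mathbb J_2}$.

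### 1.2. Applications

In a restricted HMM, all items are independent given the current profile $c$, and item $j$ is answered correctly with probability $\theta_{j,c}$.

*1.2.1. General Model.* For a fixed, strictly increasing distribution function $\Psi$,

$$
\theta_{j,c}=\Psi\Big(\sum_{S\subseteq\{k\,:\,c_k=1\}}\beta_{j,S}\Big). \tag{2}
$$

A binary matrix $\Gamma$ records which coefficients $\beta_{j,S}$ are active.

*1.2.2. DINA Model.* Row $q_j$ of a binary $J\times K$ matrix $Q$ lists the attributes that item $j$ requires (Junker & Sijtsma, 2001). With slipping and guessing parameters $s_j,g_j\in(0,1)$,

$$
\theta_{j,c}=\begin{cases}1-s_j&\text{if } c\ge q_j \text{ coordinatewise},\\ g_j&\text{otherwise}.\end{cases} \tag{3}
$$

## 2. Identifiability

### 2.1. Identifiable HMMs

**Definition 1.** (*Strict Identifiability*) A parameter value $(\pi,\omega,B)$ is identifiable if every value $(\bar\pi,\bar\omega,\bar B)$ in the model that gives the same distribution (1) is obtained from it by relabeling the hidden states.

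We call the barred value a *competitor*. None of the rank, positivity, or design conditions below is imposed on the competitor. For a restricted HMM we also require that, once the labels are fixed, $B$ determines $\beta$ or $(s,g,Q)$.

### 2.2. Generic Identifiability

**Definition 2.** (*Generic Identifiability*) A model is generically identifiable under given conditions if the nonidentifiable parameter values that satisfy those conditions lie in a set of Lebesgue measure zero.

The measure is taken in the free continuous parameters, with the true $\Gamma$ or $Q$ held fixed.

### 2.3. Identifiability Conditions

The following is the main theorem of Liu et al. (2023), who credit part (a) to Bonhomme et al. (2016).

**Theorem 1.** (*Strict Identifiability for HMMs*) *Suppose that $\pi_c>0$ for all $c$ and that $\omega$ is invertible. Then $(\pi,\omega,B)$ is identifiable in each of the following cases:*

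*(a) $T\ge3$ and $\operatorname{rank}(B)=r$;*

*(b) $T=2$, $\operatorname{rank}(B^{\mathbb J_1})=r$, and the columns of $B^{\mathbb J_2}$ are distinct.*

See Appendix A for the proof.

*Remark 1.* Liu et al. (2023) state the last condition as a Kruskal rank of at least two, meaning that no two columns are proportional. Probability vectors are proportional only when they are equal, so the two conditions are the same.

**Theorem 2.** (*Generic Identifiability for HMMs*) *The HMM is generically identifiable under the conditions that $\pi_c>0$ for all $c$ and that (a) or (b) of Theorem 1 holds.*

See Appendix B for the proof.

*Remark 2.* Since $\pi$ need not be stationary, both theorems apply when mastered attributes are never lost. In that case $\omega$ is triangular, and it is invertible exactly when its diagonal is positive. Nonstationary chains have been treated before; see Alexandrovich, Holzmann, and Leister (2016) and Liu and Culpepper (2025).

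*2.3.1. Restricted HMMs.* The following conditions are those of Liu et al. (2023). They are understood up to a reordering of the items.

- (B1) For $k=1,\ldots,K$, item $k$ has $\beta_{k,\{k\}}\neq0$ and no other active coefficient except the intercept.
- (B2) For any profiles $c\ne c'$, some item $j>K$ has $\theta_{j,c}\ne\theta_{j,c'}$.
- (A1) $Q$ has no zero row, and its first $K$ rows form $I_K$.
- (A2) Condition (A1) holds, and the next $K$ rows also form $I_K$.

**Theorem 3.** (*Strict Identifiability for Restricted HMMs*) *Suppose that $\pi_c>0$ for all $c$, that $\omega$ is invertible, and, in the DINA model, that $g_j\neq1-s_j$ for all $j$. Then the parameters are identifiable in each of the following cases:*

*(a) $T\ge3$, with (B1) for the general model or (A1) for the DINA model;*

*(b) $T=2$, with (B1) and (B2) for the general model or (A2) for the DINA model.*

**Theorem 4.** (*Generic Identifiability for Restricted HMMs*) *Both restricted HMMs are generically identifiable under the conditions that $\pi_c>0$ for all $c$ and that (a) or (b) of Theorem 3 holds.*

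These two statements comprise Theorems 3–6 of Liu et al. (2023). See Appendix C for the proofs.

*2.3.2. Sharp Conditions for the DINA Model.* Liu et al. (2023, Sect. 6) raised the question of necessary and sufficient conditions. For the DINA model, the same argument answers it with the following weakening of (A2).

- (A3) Condition (A1) holds, and every attribute is required by at least two items.

**Theorem 5.** (*Necessary and Sufficient Conditions for the DINA HMM*) *Let $Q$ have no zero row, and let $\omega$ be unrestricted. The DINA HMM is generically identifiable if and only if*

*(a) (A1) holds, when $T\ge3$;*

*(b) (A3) holds, when $T=2$.*

*Moreover, Theorem 3 remains true with (A3) in place of (A2).*

See Appendix D for the proof.

*Remark 3.* Two time points and $K+1$ items therefore suffice: take $I_K$ and one item that requires every attribute. Condition (A2) needs $2K$ items. For related results on attributes measured by one or two items at a single time point, see Gu and Xu (2021) and Gu (2022).

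## 3. Discussion

The statements of Theorems 1–4 are known, and our contribution to them is the proof. Table 1 lists what each route needs once the model has been written as a three-way array.

TABLE 1.
Routes to the uniqueness of the hidden states.

| Route | What must be established |
|---|---|
| Liu et al. (2023), $T=2$ | Kruskal's theorem |
| Bonhomme et al. (2016), $T\geq 3$ | Whitening by a singular value decomposition; uniqueness of simultaneous diagonalization; a common ordering of the three factors |
| Rhodes (2010), Corollary 2 | A combination of slices of full rank; changes of basis; common eigenspaces on two sides; rescaling |
| Koiran and Oliveira (2025), Appendix B | The span of the slices; all rank-one matrices in that span; matching of the terms up to scale |
| Appendix A | One equation minus its marginal; a count of the states |

Several ingredients are borrowed. Conditioning on the middle state is the device of Allman et al. (2009), splitting the items for $T=2$ is taken from Liu et al. (2023), and Bonhomme et al. (2016) used marginal tables to remove scale ambiguities. As a statement, Proposition 1 below is a normalized form of part of Lemma 1 in Rhodes (2010); see also Theorem 1.3 of Koiran and Oliveira (2025). The last equation in its proof is the entrywise form of the commutation relation that underlies the spectral arguments.

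The saving comes from expanding the true states in terms of the competitor's states. A single marginal equation then does two jobs. It shows that the competitor's vectors are linearly independent, and it supplies the coefficients to be compared. There is no need to describe the span of the slices or to find its rank-one elements.

Our argument retains the invertibility of $\omega$ and treats $K$ as known. It does not give necessary conditions for the general model or for a constrained transition matrix.

## Appendix A: Proof of Theorem 1

**Proposition 1.** *Let $c$ and $d$ each range over $r$ values. Let $u_c,\bar u_d,v_c,\bar v_d$ be probability vectors, and let $A,\bar A$ be matrices with $r$ columns such that*

$$
\sum_c A_{xc}\,u_cv_c^\top=\sum_d\bar A_{xd}\,\bar u_d\bar v_d^\top\qquad\text{for every row }x. \tag{4}
$$

*Suppose that $A$ has rank $r$ and that the $u_c$ are linearly independent. Then the $\bar u_d$ are linearly independent, and each $u_c$ is a linear combination of those $\bar u_d$ for which $\bar v_d=v_c$.*

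*Proof.* Choose $L$ with $LA=I_r$ and put $G=L\bar A$. Multiplying (4) by $L_{cx}$ and summing over $x$ gives

$$
u_cv_c^\top=\sum_dG_{cd}\,\bar u_d\bar v_d^\top. \tag{5}
$$

Taking row sums gives

$$
u_c=\sum_dG_{cd}\,\bar u_d. \tag{6}
$$

The span of the $r$ vectors $\bar u_d$ thus contains $r$ independent vectors, so the $\bar u_d$ are independent. Substituting (6) into (5) gives $\sum_d\bar u_d\,G_{cd}(\bar v_d-v_c)^\top=0$, and therefore

$$
G_{cd}(\bar v_d-v_c)=0\qquad\text{for all }c,d.
$$

Hence only terms with $\bar v_d=v_c$ occur in (6). □

*Proof of Theorem 1.* Let $A=B\operatorname{diag}(\pi)\,\omega$, so that $A_{xc}=P(Y_1=x,\alpha_2=c)$. Define variables $U,V$ and their distributions $u_c,v_c$ given $\alpha_2=c$ as follows.

| Case | $U$ | $u_c$ is column $c$ of | $V$ | $v_c$ is column $c$ of |
|---|---|---|---|---|
| (a) | $Y_3$ | $B\omega^\top$ | $Y_2$ | $B$ |
| (b) | $Y_2^{\mathbb J_1}$ | $B^{\mathbb J_1}$ | $Y_2^{\mathbb J_2}$ | $B^{\mathbb J_2}$ |

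By (1), the left side of (4) is the table $P(Y_1=x,\,U=\cdot\,,\,V=\cdot\,)$, so (4) holds for any competitor. In both cases $B$ has rank $r$; in case (b) this is because the rows of $B^{\mathbb J_1}$ are sums of rows of $B$. The hypotheses now show that $A$ has rank $r$, the $u_c$ are independent, and the $v_c$ are distinct.

By Proposition 1, each of the $r$ sets $\{d:\bar v_d=v_c\}$ is nonempty. They are disjoint subsets of a set of size $r$, so each has exactly one element. Relabel the competitor's states so that this element is $c$. Then $\bar v_c=v_c$, and $u_c$ is a multiple of $\bar u_c$. Both sum to one, so $\bar u_c=u_c$. In either case $\bar B=B$.

Finally, the distribution of $(Y_1,Y_2)$ gives

$$
B\operatorname{diag}(\pi)\,\omega B^\top=B\operatorname{diag}(\bar\pi)\,\bar\omega B^\top. \tag{7}
$$

Since $B$ has a left inverse, $\operatorname{diag}(\pi)\,\omega=\operatorname{diag}(\bar\pi)\,\bar\omega$. Row sums give $\bar\pi=\pi$, and dividing row $c$ by $\pi_c$ gives $\bar\omega=\omega$. □

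## Appendix B: Proof of Theorem 2

We use the standard fact that the zero set of a nonzero real polynomial has Lebesgue measure zero.

By Theorem 1, a nonidentifiable value that satisfies the conditions has $\det\omega=0$. The transition matrices form a convex set containing $I_r$. Hence $\det\omega$ is a nonzero polynomial on the affine hull of that set, and it vanishes only on a null set. Fubini's theorem extends this to the full parameter space, whether $\pi$ is free or is determined by $\omega$ through stationarity. □

*Remark 4.* The same proof applies to any convex set of transition matrices containing $I_r$. Examples are the matrices with a prescribed stationary distribution and the matrices under which attributes are never lost.

## Appendix C: Proof of Theorems 3 and 4

Under the hypotheses of Theorem 3, the success probability of item $k\le K$ equals $p_{k0}$ when $c_k=0$ and $p_{k1}$ when $c_k=1$, for some $p_{k0}\neq p_{k1}$. Therefore

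$$
B^{\mathbb J_1}=\bigotimes_{k=1}^KE_k,\qquad E_k=\begin{pmatrix}1-p_{k0}&1-p_{k1}\\ p_{k0}&p_{k1}\end{pmatrix}. \tag{8}
$$

Each $E_k$ is invertible, so $B^{\mathbb J_1}$ and $B$ have rank $r$. Under (B2) or (A2), any two profiles have different success probabilities on some item of $\mathbb J_2$, so the columns of $B^{\mathbb J_2}$ are distinct. Theorem 1 now identifies $(\pi,\omega,B)$ up to relabeling.

Once the labels are fixed, the margins of $B$ give every $\theta_{j,c}$. In the general model, inverting $\Psi$ in (2) determines $\beta_{j,S}$ by induction on $|S|$. In the DINA model, $\theta_{j,c}$ is not constant in $c$. Any representation (3) must then have $g_j=\theta_{j,\mathbf 0}$ and $1-s_j=\theta_{j,\mathbf 1}$, with $q_j$ the smallest profile at which $\theta_{j,c}\ne g_j$. This proves Theorem 3.

For Theorem 4, the exceptional values lie in $\{\det\omega=0\}$ or, in the DINA model, in one of the hyperplanes $\{g_j=1-s_j\}$. These sets are null, as in Appendix B. □

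*Remark 5.* In the DINA model the relabeling acts on attributes. Suppose that $\bar\theta_{j,\sigma(c)}=\theta_{j,c}$ for a permutation $\sigma$ of the profiles. Item $k\le K$ takes each of two values on half of the profiles, so by (3) the row $\bar q_k$ is a unit vector $e_{\tau(k)}$. Coordinate $\tau(k)$ of $\sigma(c)$ is then identically $c_k$ or identically $1-c_k$, which also shows that $\tau$ is a permutation. If $g_j<1-s_j$ is imposed on both parameter values, the second alternative is impossible. In that case $(s,g,Q)$ is identified up to the order of the columns of $Q$.

## Appendix D: Proof of Theorem 5

*Sufficiency.* Part (a) is contained in Theorem 4. Let $T=2$, assume (A3), and suppose that $\pi$ is positive, $\omega$ is invertible, and $g_j\neq1-s_j$ for all $j$. The last three assumptions exclude only a null set. Proposition 1 applies with the choices of case (b), because it does not require the $v_c$ to be distinct.

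For a DINA competitor, the $2^K$ vectors $\bar u_d$ are independent and hence distinct. Each of the first $K$ items has at most two success probabilities, so each has exactly two and every combination occurs once. After reordering the competitor's states, $\bar B^{\mathbb J_1}=\bigotimes_k\bar E_k$ with invertible factors as in (8). The coefficients of $u_c$ in the basis $(\bar u_d)$ therefore form column $c$ of

$$
F=\bigotimes_{k=1}^KF_k,\qquad F_k=\bar E_k^{-1}E_k,
$$

and the columns of each $F_k$ sum to one.

Fix $k$. Some item of $\mathbb J_2$ requires attribute $k$, so $v_{\mathbf 1}\ne v_{\mathbf 1-e_k}$. By Proposition 1, columns $\mathbf 1$ and $\mathbf 1-e_k$ of $F$ have disjoint supports. These columns are Kronecker products of nonzero vectors and differ only in the $k$-th factor. Hence the two columns of $F_k$ have disjoint supports, and $F_k$ is a permutation matrix.

It follows that $F$ is a permutation matrix. After relabeling, $\bar u_c=u_c$, and Proposition 1 gives $\bar v_c=v_c$. Thus $\bar B=B$, and Eq. (7) and Appendix C recover the remaining parameters.

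*Necessity.* Take any parameter value with $\pi$ and $\omega$ entrywise positive and $g_j\neq1-s_j$ for all $j$. Such values have full measure. A value has only finitely many relabelings, so it suffices to construct infinitely many competitors.

Suppose first that (A1) fails, so that some $e_k$ is not a row of $Q$. The profiles $\mathbf 0$ and $e_k$ then have equal columns in $B$. Let $H$ be the transition matrix that moves $\mathbf 0$ to $e_k$ with probability $\varepsilon$ and otherwise leaves the profile unchanged. It commutes with every diagonal matrix $D_y=\operatorname{diag}((B_{yc})_c)$. Write (1) as $\pi^\top D_{y_1}\omega D_{y_2}\cdots\omega D_{y_T}\mathbf 1_r$. Since $H\mathbf 1_r=\mathbf 1_r$, this expression is unchanged by

$$
\bar\pi^\top=\pi^\top H,\qquad\bar\omega=H^{-1}\omega H. \tag{9}
$$

For small $\varepsilon>0$ these are valid parameters, and $\bar\pi$ varies with $\varepsilon$. If $\pi$ is stationary for $\omega$, then $\bar\pi$ is stationary for $\bar\omega$.

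Suppose next that $T=2$, that (A1) holds, and that only item $k$ requires attribute $k$. Let $H$ now switch attribute $k$ from 0 to 1 with probability $\varepsilon$ and change nothing else. Put $M=\operatorname{diag}(\pi)\,\omega$ and

$$
\bar B=BH^\top,\qquad \bar M=(H^{-1})^\top MH^{-1}. \tag{10}
$$

Then $\bar B$ is the DINA emission matrix with $g_k$ replaced by $(1-\varepsilon)g_k+\varepsilon(1-s_k)$, which varies with $\varepsilon$. For small $\varepsilon>0$, the entries of $\bar M$ are positive and sum to one, so $\bar M=\operatorname{diag}(\bar\pi)\,\bar\omega$ for valid $\bar\pi$ and $\bar\omega$. The response distribution is unchanged because $\bar B\bar M\bar B^\top=BMB^\top$. Stationarity is again preserved, since $M\mathbf 1_r=M^\top\mathbf 1_r$ implies $\bar M\mathbf 1_r=\bar M^\top\mathbf 1_r$. □

*Remark 6.* If competitors with arbitrary emission matrices were allowed when $T=2$, then (10) would give a competitor for every positive $M$ and every transition matrix $H$ close to $I_r$. This is why block independence must be part of the model in Theorem 1(b).
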